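# Worst-Case Efficiency of Misspecified Locally $D$-optimal Designs for $2^k$ Experiments with Binary Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally $D$-optimal design for a two-level factorial experiment with binary response is computed from assumed weights at the design points. We determine how low its efficiency can fall, over all numbers of factors, when the assumed and the true weights each vary by a factor of at most $\theta$. For the main-effects model with arbitrary weights, the infimum is exactly $\theta^{-2}$. When both sets of weights are generated by the logit, probit, log-log or complementary log-log link, it is asymptotic to $4/(\theta\log\theta)$ as $\theta\to\infty$. It is asymptotic to $4/\log_2\theta$ if, in addition, the true factor effects are zero. For logit and probit models with all interactions up to a fixed order $r$, the infimum has order $\theta^{-1}(\log\theta)^{-r}$.

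## 1. Introduction

We study experiments in which $k$ two-level factors act on a binary response through a generalized linear model. Each design point has a weight, the information in one observation there. The weights depend on the unknown parameters, so a locally $D$-optimal design has to be computed from a guess. Our question is how much a wrong guess can cost.

Yang, Mandal and Majumdar (2010) answered this for $k=2$, with all weights in an interval whose endpoints have ratio $\theta$. They found the optimal designs to be robust. For instance, their Theorem 4.1 gives a saturated design the worst-case efficiency $\frac1{3\theta}\big(\frac{9\theta-1}{2}\big)^{2/3}$, which has order $\theta^{-1/3}$. For general $k$, Mandal, Yang and Majumdar (2010) showed that the uniform design has efficiency at least $1/\theta$. The same argument gives $\theta^{-2}$ for a misspecified optimal design, and we know of no better earlier bound that holds for all $k$.

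Yang, Mandal and Majumdar (2016) continued the robustness study for $2^k$ experiments, and Idais (2026) treated single-factor models under a prior. The examples closest to ours are due to Graßhoff, Holling and Schwabe (2020). For Poisson regression, they determined when the one-factor-at-a-time design is optimal, and noted that its efficiency at zero effects decays with $k$.

Let $\theta_c$ and $\theta_t$ bound the ratio of the largest to the smallest weight, for the chosen and the true weights respectively. We find the following worst-case efficiencies, taken over all $k$.

| Model and weights | Worst-case efficiency |
|---|---|
| Main effects, arbitrary weights, $\theta_c>1$ | exactly $1/(\theta_t\theta_c)$ |
| Main effects, standard links, $\theta_c=\theta_t=\theta\to\infty$ | $\sim 4/(\theta\log\theta)$ |
| Main effects, standard links, $\theta_t$ fixed, $\theta_c\to\infty$ | $\sim 4/(\theta_t\log_2\theta_c)$ |
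| All effects up to a fixed order $r$, logit or probit, $\theta_c\to\infty$ | order $\theta_t^{-1}(\log\theta_c)^{-r}$ |

Here the standard links are the four named in the abstract, and $\log$ is the natural logarithm. If the weights are free to vary in an interval, as in the two-factor analysis, the elementary bound cannot be improved. If they come from a standard link, the factor $\theta_c$ is replaced by its logarithm. In both cases the worst case lies below the uniform design's guarantee $1/\theta$ by an unbounded factor.

As an illustration, take five factors and the logit link. Assume a baseline success probability of $1/2$, with each factor multiplying the odds by $4$. Then $\theta_c\approx257$, and the one-factor-at-a-time design is optimal. If no factor has any effect, this design is still 53% efficient. Yet there are true weights in the same range for which it is less than 2% efficient, while the uniform design is more than 60% efficient.

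Section 2 gives the notation and two lemmas. Section 3 treats arbitrary weights, Section 4 contains the main results, and Section 5 adds interactions. Section 6 discusses what remains open. The proofs are in the appendix.

## 2. $D$-optimal $2^k$ Designs: Preliminary Setup

The design points are $x\in\{-1,1\}^k$. Let $N(x)$ be the number of factors at level $+1$, and let $x^i$ be $x$ with factor $i$ switched. The model of order $r$, where $1\le r\le k$, has linear predictor $\eta(x)=\beta'f(x)$ with $f(x)=(\prod_{i\in S}x_i)_{|S|\le r}$. It has $d=1+b(k)$ parameters, where $b(j)=\sum_{i=1}^r\binom ji$. The main-effects model has $r=1$ and $d=k+1$.

A design $\mathbf p$ is a probability vector on the design points. For positive weights $\mathbf w$, put
$$M(\mathbf p,\mathbf w)=\sum_xp_xw_xf(x)f(x)',\qquad \Phi=|M|^{1/d},\qquad \mathrm{eff}(\mathbf p,\mathbf w)=\frac{\Phi(\mathbf p,\mathbf w)}{\max_{\mathbf q}\Phi(\mathbf q,\mathbf w)}.$$
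The *ratio* of $\mathbf w$ is $\max\mathbf w/\min\mathbf w$. Throughout, $\mathbf w_c$ and $\mathbf w_t$ have ratios at most $\theta_c>1$ and $\theta_t\ge1$, and $\mathbf p_c$ is any $D$-optimal design for $\mathbf w_c$. The relative loss $R(t,c)$ of Yang, Mandal and Majumdar (2010) is $1-\mathrm{eff}(\mathbf p_c,\mathbf w_t)$.

Write $\Phi_0(\mathbf p)=\Phi(\mathbf p,\mathbf 1)$. Hadamard's inequality gives $\Phi_0\le1$, with equality for the uniform design. Thus $\Phi_0$ is the efficiency when all factor effects vanish. Monotonicity of the determinant gives
$$\mathrm{eff}(\mathbf p,\mathbf w_t)\ge\frac{\Phi_0(\mathbf p)}{\theta_t},\qquad \Phi_0(\mathbf p_c)\ge\frac{\max_{\mathbf q}\Phi(\mathbf q,\mathbf w_c)}{\max\mathbf w_c}\ge\frac1{\theta_c}.\tag{1}$$

Weights are *link-generated* if $w_x=\nu(\beta'f(x))$ for some $\beta$. For a binary response with mean $\mu$, the weight function is $\nu=(d\mu/d\eta)^2/\{\mu(1-\mu)\}$. We assume throughout:

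**(C)** The function $\nu$ is positive, nonconstant and log-concave on $\mathbb R$.

For the logit, complementary log-log and probit links, $1/\nu(\eta)$ is respectively
$$2+e^\eta+e^{-\eta},\qquad \sum_{j\ge1}\frac{e^{(j-2)\eta}}{j!},\qquad \int_0^\infty\!\!\int_0^\infty e^{\eta(s-t)-(s^2+t^2)/2}\,ds\,dt.$$
Positive mixtures of exponentials are log-convex, so (C) holds for these links. It holds for the log-log link by reflection, and also for the Poisson weight $e^\eta$.

For a given $\nu$, define
$$\mathcal E_r(\theta_c,\theta_t)=\inf\ \mathrm{eff}(\mathbf p_c,\mathbf w_t).$$
The infimum is over all $k\ge r$, all link-generated $\mathbf w_c,\mathbf w_t$ within the ratio bounds, and all $\mathbf p_c$. Let $\mathcal E_{\rm free}$ be the same infimum for $r=1$ with arbitrary positive weights. In each construction proving an upper bound on these quantities, *every* optimal design for $\mathbf w_c$ is inefficient. The choice among optimal designs therefore does not affect our results.

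We use the equivalence theorem of Kiefer and Wolfowitz (1960) in geometric form. Write $\mathbf w=\mathbf w_c$ and $M=M(\mathbf p_c,\mathbf w)$. For a support point $x$ of $\mathbf p_c$, define $\|a\|_x^2=w_xa'M^{-1}a/d$. The theorem says that
$$\|f(y)\|_x^2\le w_x/w_y\quad\text{for all }y,\text{ with equality at support points }y.\tag{2}$$
These norms are proportional, so they define the same angles. For a subspace $V$, let $\gamma_V(x)\in[0,1]$ be the cosine of the angle between $f(x)$ and $V$. Under $\mathbf p_c$, the Euclidean unit vectors $(w_x/d)^{1/2}M^{-1/2}f(x)$ have second moment matrix $I/d$. Hence
$$E\gamma_V^2=\dim V/d.\tag{3}$$
Unless stated otherwise, $E$ and $P$ refer to a point drawn from the design under discussion.

Call a set $B$ of $d$ points a *basis* if the vectors $f(x)$, $x\in B$, are linearly independent. The first lemma records standard properties of determinantal, or volume, sampling (Lyons (2003), Deshpande et al. (2006)).

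**Lemma 2.1.** *Suppose $M=M(\mathbf p,\mathbf w)$ is nonsingular, and let $\ell_x=p_xw_xf(x)'M^{-1}f(x)$. There is a random basis that contains each $x$ with probability $\ell_x$. For all positive weights $\mathbf u$,*
$$\Phi(\mathbf p,\mathbf u)\ge\Phi(\mathbf p,\mathbf w)\exp\Big\{\frac1d\sum_x\ell_x\log\frac{u_x}{w_x}\Big\}.$$
*If $\mathbf p$ is $D$-optimal for $\mathbf w$, then $\ell_x=dp_x$.*

**Lemma 2.2.** *In the model of order $r$, suppose that for each $i$, switching factor $i$ from $+1$ to $-1$ always multiplies the chosen weight by at least $e^{h_i}$, where $h_i\ge h>0$. Then under $\mathbf p_c$:*

**(i)** *$P(x_i=1)\le r/\{k(1-e^{-h_i})\}$;*

**(ii)** *every support point has $N(x)\le 2(r+1)^2/h+r$.*

## 3. Robustness for Arbitrary Weights

By (1), the efficiency is always at least $1/(\theta_c\theta_t)$. With many factors, both inequalities in (1) can be nearly tight at once.

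**Theorem 3.1.** *For all $\theta_c>1$ and $\theta_t\ge1$, we have $\mathcal E_{\rm free}(\theta_c,\theta_t)=1/(\theta_c\theta_t)$.*

The weights in the construction are monotone step functions of $x_1+\dots+x_k$. So it is not enough to know that the weights are unimodal in a linear predictor. The improvement in the next section comes from log-concavity.

## 4. Robustness for Link-Generated Weights

This section concerns the main-effects model.

### 4.1 Guarantees for every number of factors

The first step sharpens the dependence on $\theta_t$ in (1).

**Lemma 4.1.** *If $\mathbf w_t$ is link-generated, then $\mathrm{eff}(\mathbf p,\mathbf w_t)\ge\theta_t^{-k/d}\,\Phi_0(\mathbf p)$ for every design $\mathbf p$.*

**Theorem 4.1.** *Suppose (C) holds, $r=1$, and $\mathbf w_c$ is link-generated.*

**(i)** *For every $k$,*
$$\Phi_0(\mathbf p_c)\ge\frac1{3/2+\log\theta_c}.$$

**(ii)** *There is an absolute constant $C$ such that, for every $k$ and every $\theta_c\ge3$,*
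$$\Phi_0(\mathbf p_c)\ge\Big(1-\frac{C}{\log\log\theta_c}\Big)\frac{4^{k/d}}{d\,\min\{1,\ \theta_c^{1/d}-1\}}.$$

The proof compares each support point with its $k$ neighbours. By log-concavity, the switches that raise $\eta$ lose at most $\log\theta_c$ of log-weight in total, and so do the switches that lower it. This gives (i). For (ii), switches of one kind are offset by switches of the other, so that only one of the two totals is paid.

### 4.2 The worst case

**Theorem 4.2.** *Suppose (C) holds.*

**(i)** *For all $\theta_c>1$ and $\theta_t\ge1$,*
$$\frac1{\theta_t(3/2+\log\theta_c)}\le\mathcal E_1(\theta_c,\theta_t)\le\frac4{\theta_t\log\theta_c}.$$

**(ii)** *As $\theta\to\infty$,*
$$\mathcal E_1(\theta,\theta)\sim\frac4{\theta\log\theta}.$$
*This remains true if $\mathbf w_c$ and $\mathbf w_t$ must lie in a common interval $[\alpha,\theta\alpha]$ for some $\alpha>0$. For the logit link, the interval may be fixed as $[1/(4\theta),1/4]$.*

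**(iii)** *For fixed $\theta_t\ge1$, as $\theta_c\to\infty$,*
$$\mathcal E_1(\theta_c,\theta_t)\sim\frac4{\theta_t\log_2\theta_c}.$$

The leading constants do not depend on the link. They differ between (ii) and (iii) because the extremal experiments differ. In (ii), the assumed effect is spread over very many factors. In (iii), there are about $\log_2\theta_c$ factors, each assumed to roughly halve the weight.

For comparison, the Poisson design of Graßhoff, Holling and Schwabe (2020) is optimal when each factor divides the weight by $1+\sqrt2$. It then has $\Phi_0\sim4\log(1+\sqrt2)/\log\theta_c$, with constant about $3.53$. By (iii), the smallest possible constant is $4\log2\approx2.77$.

### 4.3 An example

Take the logit link and assume $\eta=N(x)\log4$. At $N=j$ the reciprocal weight is $v_j=2+4^j+4^{-j}$, so the ratio is $\theta=v_k/4$. By Lemma 1 of Graßhoff, Holling and Schwabe (2020), the uniform design on $\{N\le1\}$ is optimal if $v_j\ge(j-1)^2v_0+jv_1$ for $2\le j\le k$. For $j=2$ this reads $18.0625\ge16.5$. For $j\ge3$ the right side is at most $4j^2\le4^j$. This design has $\Phi_0=4^{k/d}/d$.

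Now let the true weight be $1/4$ when $x_1=1$ and $1/(4\theta)$ otherwise, and rescale these values to $\theta$ and $1$. The design above has $|M|=\theta4^k/d^d$, while the optimum is at least $\theta^k/d$ by (A.12). Its efficiency is therefore at most
$$\frac{4^{k/d}(d\theta^2)^{1/d}}{d\theta}=O\Big(\frac1{\theta\log\theta}\Big).$$
So the worst-case order already occurs with about $\log_4\theta$ factors.

The uniform design on all $2^k$ points has $|M|\ge\theta^k/2^{k-1}$. Every basis contains a point with $x_1=-1$, so the optimum is at most $\theta^k$ by (A.1). Taking $k=5$ gives the figures in the introduction.

## 5. Robustness for Models with Interactions

With interactions, the power of the logarithm is the order of the model.

**Theorem 5.1.** *Suppose (C) holds and $\nu$ is even, as for the logit and probit links. For all $r\ge1$, $\theta_c>1$ and $\theta_t\ge1$,*
$$\frac{e^{-36r^3}}{\theta_t(1+\log\theta_c)^r}\le\mathcal E_r(\theta_c,\theta_t)\le\frac{\{8(r+1)^2\}^r}{\theta_t(\log\theta_c)^r}.$$

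## 6. Discussion

The robustness found for two factors does not hold uniformly in the number of factors. In the main-effects model with a standard link, however, the two sources of loss are very unequal. Assuming large effects that are absent costs a logarithmic factor, whereas large true effects can cost the full factor $\theta_t$.

These are worst-case statements about approximate designs, and they do not describe typical errors. The leading constants in Theorem 4.2 are asymptotic, and the exact value of $\mathcal E_1$ at a given moderate $\theta_c$ remains open. For $r\ge2$ we have not determined the leading constant, and our lower bound does not cover asymmetric links.

## Appendix

Throughout, $L=\log\theta_c$ and $\psi=-\log\nu$.

### 1. Proofs of Lemmas 2.1 and 2.2

Let $F_B$ have rows $f(x)'$, $x\in B$. The Cauchy–Binet formula gives
$$|M(\mathbf p,\mathbf w)|=\sum_B|F_B|^2\prod_{x\in B}p_xw_x.\tag{A.1}$$
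Draw $B$ with probability proportional to its term. It contains $x$ with probability $\partial\log|M|/\partial\log w_x=\ell_x$. The ratio $|M(\mathbf p,\mathbf u)|/|M(\mathbf p,\mathbf w)|$ is the mean of $\prod_{x\in B}u_x/w_x$, so Jensen's inequality gives the bound in Lemma 2.1. Its last assertion follows from (2).

For Lemma 2.2(i), let $V$ be the coordinate subspace of the effects that involve factor $i$. By symmetry, $\dim V\le rd/k$. Since $f(x^i)-f(x)\in V$, every support point with $x_i=1$ satisfies
$$1-\gamma_V(x)^2\le\|f(x^i)\|_x^2\le e^{-h_i}.$$
Now apply (3).

For (ii), let $m=\lfloor N(x)/(r+1)\rfloor$, and choose $r+1$ disjoint blocks of $m$ factors at level $+1$. For a set $A$ of blocks, let $x^A$ be $x$ with those blocks switched. Each entry of $f$ involves at most $r$ blocks, so $\sum_A(-1)^{|A|}f(x^A)=0$. The triangle inequality and (2) give $1\le2^{r+1}e^{-hm/2}$. Hence $m\le2(r+1)/h$, and $N(x)\le(r+1)m+r$ finishes the proof. $\square$

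### 2. Proof of Theorem 3.1

Only the upper bound is needed. Fix $\mu\in(0,1)$ with $\kappa=\theta_c(1-\mu^2)>1$, and let $\bar x=\sum_ix_i/k$. Set
$$(w_{c,x},w_{t,x})=\begin{cases}(\theta_c,1),&\bar x\ge\mu,\\(1,\theta_t),&\bar x<\mu.\end{cases}$$
Use orthonormal coordinates in which $f(x)$ consists of $1$, $\sqrt k\,\bar x$, and $k-1$ contrasts among the factors. The squared contrasts sum to $k(1-\bar x^2)$. Hadamard's inequality and the AM–GM inequality give, for any design and weights,
$$|M(\mathbf p,\mathbf w)|\le(d\max\mathbf w)^2\Big\{\frac k{k-1}E[w_x(1-\bar x^2)]\Big\}^{k-1}.\tag{A.2}$$

Next put mass $1/d$ on $(1,\dots,1)$, and spread the rest uniformly on a slice $\bar x=m<1$. For either weight vector, let $w$ be its value on this slice. By permutation symmetry, $M$ is block diagonal. The contrast block is $\frac{k^2}{k^2-1}w(1-m^2)I$, and the remaining $2\times2$ block has determinant at least $(1-m)^2/4$. Letting $k\to\infty$, with $m\to\mu$ from above and with $m\to0$ respectively, gives
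$$\liminf\max_{\mathbf q}\Phi(\mathbf q,\mathbf w_c)\ge\kappa,\qquad\liminf\max_{\mathbf q}\Phi(\mathbf q,\mathbf w_t)\ge\theta_t.$$

The quantity $w_{c,x}(1-\bar x^2)$ is at most $\kappa$ everywhere, and at most $1$ when $\bar x<\mu$. So (A.2) forces $P(\bar x<\mu)\to0$ under $\mathbf p_c$. Applying (A.2) to $\mathbf w_t$ then gives $\limsup\Phi(\mathbf p_c,\mathbf w_t)\le1-\mu^2$. Hence $\mathcal E_{\rm free}\le(1-\mu^2)/\theta_t$. Let $1-\mu^2\downarrow1/\theta_c$. $\square$

### 3. Proof of Lemma 4.1

Scale $\mathbf w=\mathbf w_t$ to have minimum $1$. We show that any two bases $B,B'$ satisfy
$$\sum_{x\in B}\log w_x\ge\tau:=\min_{y\in B'}\log w_y.\tag{A.3}$$
This gives $\prod_{B'}w_y\le\theta_t^k\prod_Bw_x$, and the lemma follows from (A.1) and $\Phi_0\le1$.

Relabel the levels so that $\eta$ is a constant plus $Y=\sum_ia_i\xi_i$, where $a_i\ge0$ and $\xi_i=(1+x_i)/2$. Put $T=\sum_ia_i$. Then $\log w_x=g(Y)$, with $g$ concave and nonnegative on $[0,T]$.

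Let $[u,T-v]$ be the smallest interval containing the values of $Y$ on $B'$, and let $m=\max\{u,v\}$. On this interval $g\ge\tau$. Every factor takes both levels on $B'$, so $m\le T-\max_ia_i$.

Suppose (A.3) fails. Then each $x\in B$ has $Y<u$ or $Y>T-v$, and in particular $m>0$. Put $\zeta(x)=0$ in the first case and $\zeta(x)=1$ in the second. Concavity gives $g(Y)\ge\tau Y/m$ and $g(Y)\ge\tau(T-Y)/m$ respectively. Summing over $B$,
$$\sum_ia_i\sum_{x\in B}|\xi_i(x)-\zeta(x)|<m.$$
The columns of $F_B$ are distinct, so at most one $\xi_i$ agrees with $\zeta$ throughout $B$. The left side is therefore at least $T-\max_ia_i\ge m$, a contradiction. $\square$

### 4. Proof of Theorem 4.1

Write $\mathbf w=\mathbf w_c$, $M=M(\mathbf p_c,\mathbf w)$ and $\Phi_0=\Phi_0(\mathbf p_c)$.

**Step 1: single switches.** For a support point $x$, put
$$z_i=f(x)-f(x^i),\quad n_i=\|z_i\|_x,\quad a_i=|\eta(x^i)-\eta(x)|,\quad\delta_i=\max\{0,\log(w_x/w_{x^i})\}.$$
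The vector $z_i$ is $\pm2$ times the $i$th coordinate vector. Let $\gamma_i=\gamma_V(x)$ for the line $V$ that it spans. By (2) and (3),
$$1-2n_i\gamma_i+n_i^2\le e^{\delta_i},\qquad E\gamma_i^2=1/d.\tag{A.4}$$

Divide the factors into two *classes* at $x$, according to whether $\eta(x^i)\ge\eta(x)$ or $\eta(x^i)<\eta(x)$. The functions $t\mapsto\psi(\eta(x)\pm t)-\psi(\eta(x))$ are convex and vanish at $0$, so they are superadditive on $[0,\infty)$. Switching together all members of one class with $\delta_i>0$ therefore lowers the log-weight by at least the sum of their $\delta_i$. Hence
$$\sum_{i\text{ in one class}}\delta_i\le L,\qquad\sum_{i=1}^k\delta_i\le2L.\tag{A.5}$$

**Step 2: a determinant bound that may omit factors.** Define $s(x)$ by $e^{ds(x)}=4^k(w_x/d)^d/|M|$. Lemma 2.1 gives
$$\Phi_0\ge|M|^{1/d}e^{-E\log w}=\frac{4^{k/d}}d\,e^{-Es}.\tag{A.6}$$
For a set $I$ of factors, let $G_x(I)$ be the Gram determinant of $\{z_i:i\in I\}$ in $\|\cdot\|_x$, with $G_x(\emptyset)=1$. We claim that for each support point $x$ and each $I$,
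$$d\,E_y\min\{s(x),s(y)\}\le\log G_x(I),\tag{A.7}$$
where $y$ is drawn from $\mathbf p_c$.

Draw $B$ as in Lemma 2.1. Complete $\{z_i:i\in I\}$ to a linear basis of $\mathbb R^d$ with vectors $f(y)$, $y\in B'\subseteq B$. Subtracting one of these $f(y)$ from the other $f(y)$ leaves $k$ vectors with even entries. The determinant is thus a nonzero multiple of $2^k$, so the Gram determinant in $\|\cdot\|_x$ is at least $e^{ds(x)}$. It is also at most $G_x(I)\prod_{B'}\|f(y)\|_x^2$, and $\|f(y)\|_x^2=e^{s(x)-s(y)}$ by (2). Therefore
$$ds(x)\le\log G_x(I)+\sum_{y\in B}\{s(x)-s(y)\}_+.$$
Averaging over $B$ proves (A.7).

Take $I=\emptyset$ and let $x$ maximize $s$ on the support. This gives $Es\le0$. Since $4^{1/d}\le1+2/d$ for $d\ge2$,
$$\Phi_0\ge4^{k/d}/d\ge4/(d+2).\tag{A.8}$$

**Step 3: proof of (i).** If $d\le4(1+L)$, use (A.8). Otherwise put $t=4(1+L)/d<1$. Dropping the index $i$, we first deduce from (A.4) that
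$$t+t\log(n^2/t)\le4\gamma^2+2\delta.\tag{A.9}$$
The left side is at most $n^2$. When $n\ge1$ it increases in $t\in(0,1]$, so it is also at most $1+2\log n$.

*Case 1: $n\le1$.* If $u=n-2\gamma\le0$, then $n^2\le4\gamma^2$. Otherwise $2\delta\ge2\log(1+nu)\ge2nu-u^2=n^2-4\gamma^2$.

*Case 2: $n>1$ and $\gamma\le1/2$.* Here $e^\delta\ge n(2-2\gamma)$. With $u=1-2\gamma$, we have $2\log(2-2\gamma)\ge2u-u^2=1-4\gamma^2$. So $1+2\log n\le4\gamma^2+2\delta$.

*Case 3: $n>1$ and $\gamma>1/2$.* Here $n\le2\gamma e^\delta$, since otherwise $n(n-2\gamma)>e^\delta-1$. So $1+2\log n\le1+\log(4\gamma^2)+2\delta\le4\gamma^2+2\delta$.

This proves (A.9). Sum it over $i$, and use (A.4) and (A.5):
$$\sum_iE\log(n_i^2/t)\le\frac{4k/d+4L}t-k=\frac L{1+L}\le\log(1+L).$$
Index the intercept by $0$. Jacobi's identity and Hadamard's inequality give $|M|^{-1}\le M_{00}^{-1}\prod_{i=1}^k(M^{-1})_{ii}$. Also $M_{00}=Ew\ge e^{E\log w}$ and $w_x(M^{-1})_{ii}=dn_i^2/4$. By (A.6),
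$$-d\log\Phi_0\le\sum_iE\log(dn_i^2/4)\le k\log(1+L)+\log(1+L).$$
Thus $\Phi_0\ge1/(1+L)$ in this case, which proves (i).

**Step 4: a rough bound at every support point.** For (ii), we have $L>1$. Put $h=L/d$. If $h\ge\log2$, then (A.8) suffices, so assume $h<\log2$. Define
$$\lambda=d(1-e^{-h})\ge L/2,\qquad\rho(x)=\sum_i\gamma_i^2,\qquad U(x)=s(x)-\log(e^h-1).$$
Note that $e^h-1=e^h\lambda/d$ and $E\rho<1$. By (A.6), it suffices to prove $EU\le O(1/\log L)$. All implied constants in this proof are absolute.

By (A.4), $n_i\le2\gamma_i+\sqrt{e^{\delta_i}-1}$. Hence $n_i^2\le e^{\delta_i}t_i$, where
$$t_i=\big(2\gamma_i+\sqrt{1-e^{-\delta_i}}\big)^2\le8\gamma_i^2+2\delta_i.$$
The Gram determinant of $f(x),z_1,\dots,z_k$ equals $e^{ds(x)}$, so $e^{ds(x)}\le\prod_in_i^2$. Applying (A.5), and AM–GM to $1,t_1,\dots,t_k$, gives $e^{s(x)}\le e^{2h}(1+8\rho+4L)/d$. Therefore $e^{U(x)}\le20+32\rho/L$, and
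$$U(x)\le3+2\rho(x)/L.\tag{A.10}$$

**Step 5: offsetting one class against the other.** Fix a support point $x$ with $\rho(x)\le\sqrt L$. Let $I=\{i:\delta_i\le\frac12\log L\}$. By (A.5), $k-|I|\le4L/\log L$. Split $I$ by class into $I_1$ and $I_2$, labelled so that $\sum_{I_1}a_i\ge\sum_{I_2}a_i$. A bar will denote projection, in the geometry of $\|\cdot\|_x$, onto the orthogonal complement of $\{z_i:i\in I_1\}$.

Given $S\subseteq I_2$, choose an inclusion-minimal $S'\subseteq I_1$ with $\sum_{S'}a_i\ge\sum_Sa_i$. Let $y$ be $x$ with $S\cup S'$ switched. By minimality, $\eta(y)$ either equals $\eta(x)$ or lies between $\eta(x)$ and $\eta(x^i)$ for some $i\in I_1$. Log-concavity gives $w_y\ge w_x/\sqrt L$, so (2) yields
$$\Big\|\bar f(x)-\sum_{j\in S}\bar z_j\Big\|_x^2\le\|f(y)\|_x^2\le\sqrt L.$$
The average of the left side over all $S$ is at least $\frac14\sum_{I_2}\|\bar z_j\|_x^2$. Hence $\sum_{I_2}\|\bar z_j\|_x^2\le4\sqrt L$.

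For $I_1$, (A.5) and concavity give $\sum_{I_1}(1-e^{-\delta_i})\le\lambda$. By Minkowski's inequality, $\sum_{I_1}t_i\le(2\sqrt\rho+\sqrt\lambda)^2$. Moreover,
$$G_x(I)\le\prod_{I_1}n_i^2\prod_{I_2}\|\bar z_j\|_x^2\le e^L\prod_{I_1}t_i\prod_{I_2}\|\bar z_j\|_x^2.$$
Append $d-|I|$ factors equal to $1$ and apply AM–GM:
$$G_x(I)^{1/d}\le\frac{e^h}d\Big\{(2\sqrt\rho+\sqrt\lambda)^2+4\sqrt L+1+\frac{4L}{\log L}\Big\}\le(e^h-1)\Big\{1+O\Big(\frac1{\log L}\Big)\Big\}.$$
By (A.7), $E_y\min\{U(x),U(y)\}\le O(1/\log L)$.

**Step 6: proof of (ii).** Let $A$ be the set of support points with $\rho>\sqrt L$. Then $P(A)\le L^{-1/2}<1$, and (A.10) gives $E[U_+1_A]\le3L^{-1/2}+2/L$. Let $x$ maximize $U$ among the support points outside $A$.

If $U(x)\le0$, then $EU\le E[U_+1_A]$. If $U(x)>0$, every support point $y$ satisfies
$$U(y)\le\min\{U(x),U(y)\}+U_+(y)1_A(y),$$
and Step 5 applies. In both cases $EU\le O(1/\log L)$. $\square$

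### 5. Proof of Theorem 4.2

**Lower bounds.** The lower bound in (i) follows from (1) and Theorem 4.1(i). Put $h=L/d$. For (ii), Lemma 4.1 and Theorem 4.1(ii) give, uniformly in $k$,
$$\theta L\,\mathrm{eff}(\mathbf p_c,\mathbf w_t)\ge(1-o(1))\frac{4^{k/d}he^h}{\min\{1,e^h-1\}}.$$
If $h\le1$, then $d\ge L$, so $4^{k/d}\to4$; also $he^h\ge e^h-1$. If $h>1$, the fraction is at least $2e>4$.

For (iii), if $h\le\log2$, then $d\ge L$ and $d(e^h-1)\le L/\log2$, so (1) and Theorem 4.1(ii) apply. Otherwise $d<\log_2\theta_c$, and (1) and (A.8) apply.

**Preparation for the upper bounds.** The following three facts hold for every order $r$.

*(a) A nearly exponential stretch of $\nu$.* For $0<L'<L$, there is a function of the form $W(t)=\nu(c_0+c_1t)$ with
$$W(0)/W(1)=e^L,\qquad W(s)/W(t)\ge e^{L'(t-s)}\quad(0\le s\le t\le1).$$
Indeed, after a reflection if necessary, $\psi$ increases strictly to infinity on a half-line. Choose $\eta_0<\eta_1<\cdots$ there with $\psi(\eta_{j+1})-\psi(\eta_j)=L$. Since $\psi$ is finite, the lengths $l_j=\eta_{j+1}-\eta_j$ have infinite sum. So $l_j/l_{j-1}\ge L'/L$ for some $j$. By convexity, the slope of $\psi$ on $[\eta_j,\eta_{j+1}]$ is at least $L/l_{j-1}\ge L'/l_j$. Take $W(t)=\nu(\eta_j+l_jt)$.

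*(b) A determinant bound.* Replacing $\prod_Sx_i$ by $\prod_S(1+x_i)$ is a unit triangular change of basis. Apply Hadamard's inequality in this basis, and then AM–GM to the $d-1$ diagonal entries other than the intercept. For any design and weights, this gives
$$|M(\mathbf p,\mathbf w)|\le(\max\mathbf w)\Big\{\frac{4^rE[w_x\,b(N)]}{b(k)}\Big\}^{d-1}.\tag{A.11}$$

*(c) The true weights.* Let $\mathbf w_t$ be proportional to $\theta_t$ when $x_1=1$ and to $1$ otherwise. Such link-generated weights exist because $\nu$ is continuous with infimum $0$. Efficiency is invariant under scaling, so we compute with the values $\theta_t$ and $1$.

Let $\mathbf q$ make the factors independent, with $P(x_1=-1)=1/(k+1)$ and all other factors uniform. Then $M(\mathbf q,\mathbf w_t)$ is block diagonal. It has at most $rd/k$ blocks of size two, each with determinant $4\theta_tk/(k+1)^2$. Its other blocks are scalars, each at least $\theta_tk/(k+1)$. Consequently,
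$$\liminf_{k\to\infty}\Phi(\mathbf q,\mathbf w_t)\ge\theta_t,\qquad\text{and}\qquad|M(\mathbf q,\mathbf w_t)|\ge\frac4d\Big(\frac{k\theta_t}d\Big)^k\ge\frac{\theta_t^k}d\ \text{ if }r=1.\tag{A.12}$$

**First construction.** Fix $\theta_c$, $\theta_t$, $L'$ and $\varepsilon\in(0,1)$, and let $k\to\infty$. Choose the link-generated weights
$$w_{c,x}=W\Big(\varepsilon\,\frac{1+x_1}2+(1-\varepsilon)\frac{N(x)}k\Big).\tag{A.13}$$
Lemma 2.2 applies with $h=(1-\varepsilon)L'/k$ and $h_1=h+\varepsilon L'$. For $r=1$, it gives $P(x_1=1)=O(1/k)$ and $EN\le1/(1-e^{-h})$. Hence
$$E[w_{t,x}N]\le EN+\theta_tkP(x_1=1)\le\frac{(1+o(1))k}{(1-\varepsilon)L'}.$$
By (A.11) and (A.12), $\limsup\mathrm{eff}(\mathbf p_c,\mathbf w_t)\le4/\{\theta_t(1-\varepsilon)L'\}$. Letting $\varepsilon\downarrow0$ and $L'\uparrow L$ proves the upper bounds in (i) and (ii).

When $\theta_c=\theta_t=\theta$, take the true weights to be $W(0)$ and $W(1)$. Then all weights lie in $[W(1),\theta W(1)]$.

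For the logit link, $\psi'(\eta)=\tanh(\eta/2)$, so the positive solution $T$ of $\nu(T)=1/(4\theta)$ is at least $L$. For $L>1$, let $W$ parametrize $\nu$ on $[\sqrt L,T]$ instead. Its ratio is at most $\theta$, and it satisfies the inequality in (a) with $L'=(L-\sqrt L)\tanh(\sqrt L/2)\sim L$. With true weights $1/4$ and $1/(4\theta)$, this proves the last assertion of (ii).

**Second construction.** Fix $\theta_t$, $\kappa>2$ and $\varepsilon\in(0,1)$, and let $\theta_c\to\infty$. Put $L'=(1-\varepsilon)L$ and $k=\lfloor L'/\log\kappa\rfloor$. Choose $w_{c,x}=W_{N(x)}$, where $W_j=W(j/k)$. Then $W_j/W_{j+1}\ge\kappa$. By Lemma 2.2, $N\le12$ on the support of $\mathbf p_c$, and $P(x_1=1)\le2/k$.

The uniform design on $\{N\le1\}$ has determinant $4^kW_0W_1^k/d^d$. Optimality of $\mathbf p_c$ and (A.11) therefore give
$$E[NW_N/W_1]\ge k\,d^{-d/k}\to1.$$
But $jW_j/W_1\le2/\kappa<1$ whenever $j\ne1$. Hence $P(N=1)\to1$, and so $E[w_{t,x}N]\to1$. By (A.11) and (A.12),
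$$\mathrm{eff}(\mathbf p_c,\mathbf w_t)\le\frac{4+o(1)}{\theta_tk}=\frac{(4+o(1))\log\kappa}{\theta_t(1-\varepsilon)L}.$$
Letting $\kappa\downarrow2$ and $\varepsilon\downarrow0$ proves (iii). $\square$

### 6. Proof of Theorem 5.1

**Upper bound.** Use the chosen weights (A.13) and the true weights in (c), and let $k\to\infty$. By Lemma 2.2, $Ew_{t,x}\to1$, and every support point has $N\le ck+r$, where $c=2(r+1)^2/\{(1-\varepsilon)L'\}$. Thus $b(N)/b(k)\le c^r+o(1)$ on the support. By (A.11) and (A.12), the efficiency has upper limit at most $(4c)^r/\theta_t$. Let $\varepsilon\downarrow0$ and $L'\uparrow L$.

**Lower bound.** By (1), it suffices to bound $\Phi_0(\mathbf p_c)$. Lemma 2.1 writes $\mathbf p_c$ as a mixture of uniform designs on bases. Each of these has $\Phi_0\ge1/d$, because $|F_B|$ is a nonzero integer. Concavity of $\Phi_0$ gives $\Phi_0(\mathbf p_c)\ge1/d\ge(k+1)^{-r}$, which suffices when $k\le1+L$. From now on, assume $k>1+L$.

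Let $Q$ be a polynomial of degree at most $s$ whose values on $\{-1,1\}^k$ lie in an interval of length $\Delta$. If $y$ is obtained from a fixed $x$ by switching a uniformly random set of $j$ factors, then
$$E|Q(y)-Q(x)|\le4s^2\Delta\,j/k.\tag{A.14}$$
The argument is that of Nisan and Szegedy (1994); see also Filmus et al. (2016). For $j\ge1$, take $\lfloor k/j\rfloor\ge k/(2j)$ random disjoint blocks of size $j$. Consider the blocks whose switch increases $Q$, and switch each independently with probability $t$. The mean of $Q$ is a polynomial of degree at most $s$ in $t\in[0,1]$. Its derivative at $0$ is the sum of the increases, which is at most $s^2\Delta$ by Markov's polynomial inequality. The decreases are bounded in the same way. Averaging over the blocks gives (A.14).

Write $\mathbf w=\mathbf w_c$. Let $m$ and $T$ be the smallest and largest values of $|\eta|$ on the design points, with $m$ attained at $x$. Since $\psi$ is even and convex, $w_x=\max\mathbf w$. If $m=T$, the weights are constant and $\Phi_0(\mathbf p_c)=1$. Otherwise, convexity gives
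$$\log(w_x/w_y)\le L\,\frac{|\eta(y)|-m}{T-m}.$$
If $m\le T/2$, apply (A.14) to $Q=\eta$ with $\Delta=2T$. If $m>T/2$, the fraction is at most $\frac32(\eta(y)^2-m^2)/(T^2-m^2)$, and we apply (A.14) to $Q=\eta^2$ with $\Delta=T^2-m^2$. In both cases,
$$E\log(w_x/w_y)\le24r^2L\,j/k.\tag{A.15}$$

Let $\mathbf q$ switch each factor of $x$ independently with probability $\pi=1/(2+2L)$. The products $\chi_S$, $|S|\le r$, of the standardized factors are orthonormal under $\mathbf q$. They are obtained from $f$ by a triangular change of basis, so
$$\Phi_0(\mathbf q)=\prod_{|S|\le r}\{4\pi(1-\pi)\}^{|S|/d}\ge(1+L)^{-r}.$$

Apply Lemma 2.1 to $\mathbf q$ with unit weights. Then $\ell_y/d$ is the average over $S$ of the probability distributions $q_y\chi_S(y)^2$. Under each of these, the factors outside $S$ are switched with probability $\pi$. Under the average, the number of switches therefore has mean at most $\pi k+r$. By symmetry, the switched set is uniform given its size. So (A.15) yields
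$$\frac1d\sum_y\ell_y\log\frac{w_x}{w_y}\le24r^2L\Big(\pi+\frac rk\Big)\le36r^3.$$
By Lemma 2.1 and (1),
$$\Phi_0(\mathbf p_c)\ge\Phi(\mathbf q,\mathbf w)/w_x\ge e^{-36r^3}(1+L)^{-r}.\qquad\square$$
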